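# A Three-Halves Law for the Smoothness of Bandlimited Packet Switches

Claude

*Autonomous unpublished manuscript*

***Abstract*— A crossbar switch realizes a doubly stochastic capacity matrix $C$ by a periodic sequence of permutations. Lee proved that the smoothness $D$ of this sequence is at least the entropy $H(C)$, and asked whether the bound can be reached. We determine the worst-case gap, up to a polylogarithmic factor, for rational $N\times N$ matrices with at most $\Delta$ nonzero entries per row and column, each at most $B/\Delta$. Here $B\ge 3/2$ is fixed and $9\le\Delta\le N$. The switch is fully loaded, there is no speedup, and the frame size is unrestricted.**

**1. Some such matrix has $D-H(C)=\Omega(N\Delta^{-3/2})$ under every scheduling.**

**2. Every such matrix, whatever its pattern of zeros, has a scheduling with $D-H(C)=O(N\Delta^{-3/2}\log^{25}\Delta)$.**

**In particular, over rational matrices with entries at most $B/N$, the worst-case gap is $N^{-1/2+o(1)}$. For these matrices the gap of the whole switch, summed over all inputs, tends to zero as the switch grows.**

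## I. Introduction

A packet switch that guarantees bandwidth has two duties. It must give each input-output pair its share of the time slots, and it should space those slots evenly. The Birkhoff-von Neumann decomposition takes care of the first. For the second, Lee [1] introduced a smoothness measure $D$, built from second moments of inter-token times, and showed that it behaves like the length of a source code. It satisfies $D\ge H(C)$, and his calculation for random scheduling, applied to each pair, leaves a gap below $N/2$. Section VI-C of [1] leaves open whether two-dimensional scheduling can reach the entropy. This paper finds how closely it can do so for bandlimited matrices.

***Earlier work***. Keslassy, Kodialam, Lakshman and Stiliadis [2] obtain low jitter in a crossbar for traffic that occupies part of the capacity. Szymanski [3] works at full load by recursive splitting, and bounds each inter-token time by a multiple of its ideal value. A guarantee of that kind gives a gap of $O(N)$. We know of no published $o(N)$ bound at full load for the class considered here.

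More is known for a single server. Kempe, Schulman and Tamuz [4] place periodic tokens with independent random phases. Frisch, Hann-Caruthers and Vahidi Ferdowsi [5] show that the ratio of the longest to the shortest inter-token time can tend to one as the rates decrease. Fetik [6] gives nearly tight bounds on the longest inter-token time when the frequencies are allowed to vary. He adjusts phases to cancel low Fourier modes of the counting error. In a crossbar each token occupies two ports at once, so the cancellation has to occur at all $2N$ ports together.

***The converse***. A nearly periodic token stream has a spectral line at its own rate. A fully loaded port has no such line, so the other streams must cancel it, and this costs them jitter. The argument is a quantitative relative of the Mirsky-Newman proof that the integers cannot be partitioned into two or more progressions with distinct differences. The instance has many equal rates and a few exceptional ones, as does the lower bound in [6].

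***The construction***. We first place ideal tokens in continuous time by correlated Brownian motions. We then turn them into permutations by recursive minimum-cost splitting. The second step must work even when the support of $C$ has very thin cuts. Steering a walk by a semidefinite program while keeping it nearly independent is an idea from discrepancy theory; see Bansal [7]. Shrinking distributions by a martingale follows Eldan's stochastic localization [8].

Section II states the results, and Section III proves the converse. Sections IV and V give the two steps of the construction. Section VI lists what remains open. Two auxiliary arguments are in the appendices.

## II. Smoothness and Entropy

The $N$ inputs and $N$ outputs are called *ports*. A *path* is a pair $e=(i,j)$ with $c_e>0$. We write $\log$ for the logarithm to base 2 and put $\mathbf e(z)=\exp(2\pi\mathrm iz)$. The point of $[-\ell,\ell]$ nearest to $z$ is $\operatorname{clip}(z,\ell)$.

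A *scheduling* of $C$ is a periodic sequence of permutation matrices whose average over a frame is $C$. A slot given to $e$ is a *token* of $e$. The cyclic inter-token times $y$ of $e$ have mean $1/c_e$. Let $\delta_e$ be the mean of $(c_ey-1)^2$.

***Definition** 1 (Lee [1]):* The smoothness of a scheduling and the entropy of $C$ are
$$D=\sum_e c_e\log\sqrt{\text{mean of }y^2\text{ on }e},\qquad H(C)=-\sum_e c_e\log c_e .$$

It follows that
$$D-H(C)=\tfrac12\sum_e c_e\log(1+\delta_e).\tag{1}$$

***Definition** 2:* A rational doubly stochastic matrix is *$(\Delta,B)$-bandlimited* if each row and column has at most $\Delta$ nonzero entries and every entry is at most $B/\Delta$.

Nonzero entries may be arbitrarily small. For $\Delta=N$ the only restriction is $c_e\le B/N$.

***Theorem** 1:* There is an absolute constant $a_0>0$ such that, for all $9\le\Delta\le N$, some $(\Delta,3/2)$-bandlimited matrix satisfies
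$$D-H(C)\ge a_0N\Delta^{-3/2}$$
under every scheduling.

***Theorem** 2:* For every $B\ge1$ there is a constant $A_B$ such that, for all $2\le\Delta\le N$, every $(\Delta,B)$-bandlimited matrix has a scheduling with
$$D-H(C)\le A_BN\Delta^{-3/2}\log^{25}\Delta .$$

## III. The Spectral Lower Bound

### A. Spectrum of a Nearly Periodic Path

Let $F$ be the frame size. For a function $x$ on $\mathbb Z/F\mathbb Z$ and $\nu\in F^{-1}\mathbb Z$, put $\hat x(\nu)=F^{-1}\sum_t x(t)\mathbf e(-\nu t)$. We use the following classical result [9].

***Large Sieve Inequality*** *If the points in the support of $x$ are at cyclic distance at least $S$, where $0<S\le F$, then for every interval $I$*
$$\sum_{\nu\in I}|\hat x(\nu)|^2\le\Big(|I|+\frac1S\Big)\frac1F\sum_t|x(t)|^2 .$$

Consider a path with rate $\phi$ and with $\delta_e=\delta$. Call an inter-token time $y$ *good* if $|\phi y-1|\le1/10$. At most $100\delta\phi F$ inter-token times in a frame are bad. Let $x$ be the indicator of the tokens that begin a good one. These tokens are $0.9/\phi$-separated.

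***Lemma** 1:* (a) We have $\sum_{|\nu|\le3\phi}|\hat x(\nu)|^2\,|1-\mathbf e(\nu/\phi)|^2=O(\phi^2\delta)$.

(b) If $0<\epsilon\le1/30$ and $\delta/\epsilon^2$ is below a small absolute constant, then $\sum_{|\nu-\phi|<\epsilon\phi}|\hat x(\nu)|^2\ge\phi^2/10$.

*Proof:* (a) Let $x'$ indicate the tokens that end a good inter-token time. Then $x-x'$ is the difference of the indicators of two $0.9/\phi$-separated sets, each of size at most $100\delta\phi F$. By the large sieve, $\hat x-\hat x'$ has squared $\ell^2$ norm $O(\phi^2\delta)$ on $|\nu|\le3\phi$.

Let the good inter-token times start at $t_k$ and have lengths $(1+\epsilon_k)/\phi$. Then
$$\mathbf e(\nu/\phi)\hat x'(\nu)-\hat x(\nu)=\sum_{n\ge1}\frac{(-2\pi\mathrm i\nu/\phi)^n}{n!}\cdot\frac1F\sum_k\epsilon_k^n\,\mathbf e(-\nu t_k).$$
We have $\sum_k\epsilon_k^{2n}\le\delta\phi F$. The large sieve and the triangle inequality show that this function also has squared norm $O(\phi^2\delta)$ on $|\nu|\le3\phi$. The two bounds give (a).

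(b) Put $W=3\phi/2$. By Poisson summation, the kernel $\sum_\nu(1-|\nu|/W)_+\mathbf e(\nu t)$ is nonnegative, and it is at least $FW$ at $t=0$. Hence
$$\sum_{|\nu|\le W}|\hat x(\nu)|^2\ge\tfrac32\phi^2(1-100\delta).$$
By the large sieve, the band $|\nu|<\epsilon\phi$ contributes at most $1.2\phi^2$. By (a), the frequencies at distance at least $\epsilon\phi$ from $0$ and $\pm\phi$ contribute $O(\phi^2\delta/\epsilon^2)$. The rest is shared equally by the bands around $\phi$ and $-\phi$. □

### B. Proof of Theorem 1

Let $m=\lfloor\sqrt\Delta\rfloor$, and take the rates
$$\phi_j=\beta\Big(\frac54+\frac j{4m}\Big)\quad(1\le j\le m),\qquad \phi_j=\beta\quad(m<j\le\Delta),$$
where $\beta$ makes their sum 1. Then $2/(3\Delta)\le\beta\le1/\Delta$. Let $C$ be the circulant whose first row consists of these rates and $N-\Delta$ zeros.

Suppose that some input contributes at most $\frac12\eta\Delta^{-3/2}$ to (1), where $\eta$ is a small absolute constant. Index the paths of this input by $1,\dots,\Delta$. Each $\delta_i$ is then at most 1, so
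$$\sum_i\phi_i\delta_i\le\eta\Delta^{-3/2},\qquad\sum_i\delta_i\le\frac{3\eta}{2\sqrt\Delta}.$$
At least $m/2$ indices $j\le m$ have $\delta_j\le3\eta/m^2$. The bands $I_j=\{\nu:|\nu-\phi_j|<\beta/(8m)\}$, $j\le m$, are disjoint subsets of $[5\beta/4,7\beta/4]\subset(0,1)$. Lemma 1(b) with $\epsilon=1/(12m)$ gives
$$\sum_{j\le m}\sum_{\nu\in I_j}|\hat x_j(\nu)|^2\ge m\beta^2/20.\tag{2}$$

Every slot carries one token of this input. Thus $\sum_ix_i=1-z$, where $z$ is an indicator of density at most $100\eta\Delta^{-3/2}$. For $\nu\in I_j$ we therefore have $\hat x_j=-\hat z-\sum_{i\ne j}\hat x_i$.

On $I_j$, the factor $|1-\mathbf e(\nu/\phi_i)|$ is at least $\sqrt2$ for $i>m$, and at least $|i-j|/(3m)$ for $i\le m$. The sum of its inverse squares over $i\ne j$ is $O(\Delta+m^2)=O(\Delta)$. By Cauchy-Schwarz,
$$|\hat x_j(\nu)|^2\le2|\hat z(\nu)|^2+O(\Delta)\sum_i|\hat x_i(\nu)|^2|1-\mathbf e(\nu/\phi_i)|^2 .$$
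Sum over the bands, and use Parseval's identity and Lemma 1(a). The left side of (2) is $O(\eta\Delta^{-3/2})$, a contradiction for small $\eta$. Hence every input contributes more than $\frac12\eta\Delta^{-3/2}$. □

## IV. Ideal Tokens with Small Contention

In Sections IV and V, $C$ is $(\Delta,B)$-bandlimited with $2\le\Delta\le N$. We fix an integer $L\ge10\log\Delta$ that also exceeds a large constant depending on $B$. We put $F=2^L$ and assume that $FC$ is an integer matrix. Implied constants depend only on $B$. Note that $\Delta$, and any fixed power of $L$, are at most $F^{1/10}$.

***Theorem** 3:* Under these assumptions, $C$ has a scheduling of frame size $F$ with $\sum_ec_e\delta_e=O(NL^{25}\Delta^{-3/2})$.

Appendix II deduces Theorem 2 from Theorem 3.

### A. Correlated Motion of Tokens

Let a finite index set be partitioned into cyclically ordered blocks, and let $\tau^+$ be the successor of $\tau$. We identify symmetric matrices with quadratic forms. Put $J(b)=\sum_\tau(b_{\tau^+}-b_\tau)^2$, and let $\mathcal B(X)$ be the block-diagonal part of $X$. The square root in the next lemma is the source of the exponent $3/2$.

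***Lemma** 2:* Let $\lambda,q>0$. Let $Q\succeq0$ have rank at most $d$, and suppose $\mathcal B(Q)\preceq qI$. There is a matrix $X$ with unit diagonal such that
$$0\preceq X\preceq2\mathcal B(X),\qquad\operatorname{tr}\big((\lambda J+Q)X\big)\le42d\big(\sqrt{\lambda q}+q\big).$$

The proof is in Appendix I. Below, the indices are the tokens $\tau=(e,k)$, with $k$ taken modulo $c_eF$, and the blocks are the paths. Each port has $F$ tokens.

***Proposition** 1:* There are random variables $g_{e,k}$, each normal with mean 0 and variance $L^2$, with the following properties. Put $x_{e,k}=(k+g_{e,k})/c_e$.

(a) $E\sum_{e,k}(g_{e,k+1}-g_{e,k})^2=O(NFL^4\Delta^{-3/2})$.

(b) $E\sum_v\sum_{m\ne0}m^{-2}\big|\sum_{\tau\text{ at }v}\mathbf e(mx_\tau/F)\big|^2=O(NL^4\sqrt\Delta)$, where $v$ runs over ports.

(c) Let $(\tau_i)$ be a list of tokens, with repetitions allowed, that has at most $s$ entries from each path. If the functions $f_i$ are positive and bounded away from $0$ and $\infty$, then
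$$E\prod_if_i(g_{\tau_i})\le\prod_i\big(Ef_i(g_{\tau_i})^{2s}\big)^{1/(2s)}.$$

*Proof:* Let $\sigma^2$ decrease at unit speed from $(LF)^2$ to 0. Path $e$ is *active* when $\sigma\le L/c_e$. Token $\tau=(e,k)$ has position $x_\tau=k/c_e+b_\tau$. The displacement $b_\tau$ is 0 until $e$ becomes active, and is a standard Brownian motion afterwards. The active tokens have an adapted correlation matrix $X$, chosen below, with $X\preceq2\mathcal B(X)$. Put $g_\tau=c_eb_\tau$. Its final value is normal with variance $L^2$.

With $\sigma_\tau=\min(\sigma,L/c_e)$, the sums
$$Y_{v,m}=\sum_{\tau\text{ at }v}\mathbf e(mx_\tau/F)\exp(-2\pi^2m^2\sigma_\tau^2/F^2)$$
are martingales. Define
$$\Psi=\Delta^2J(g)+F\sum_v\sum_{m\ne0}\frac{|Y_{v,m}|^2}{4\pi^2m^2}.$$
Call a quantity *negligible* if it is at most $NF^{O(1)}\exp(-L^2/2)$. Initially the tokens of $e$ are equally spaced, so they contribute only when $c_eF$ divides $m$. The initial value of $\Psi$ is therefore negligible.

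By Itô's formula, the drift of $\Psi$ is at most $\operatorname{tr}((\lambda J+Q)X)$. Here the forms act on active tokens, $\lambda=\min(B,L\Delta/\sigma)^2$, and
$$Q(a)=\frac1F\sum_v\sum_{m\ne0}\exp(-4\pi^2m^2\sigma^2/F^2)\Big|\sum_{\tau\text{ at }v}a_\tau\mathbf e(mx_\tau/F)\Big|^2 .$$

Suppose $\sigma\ge1$. The terms with $|m|>LF/\sigma$ contribute negligibly for every correlation matrix. The remaining form $Q_0$ has rank at most $4NLF/\sigma$.

Call a path *tame* if all its tokens currently have $|g_\tau|\le L^2$. A path fails to be tame with probability at most $2F\exp(-L^2/2)$. If $P$ projects onto the tame paths, then
$$Q_0\preceq2PQ_0P+2(I-P)Q_0(I-P).$$
The last form contributes $O(F^2)$ for each path that is not tame, which is negligible in expectation.

Let $\gamma$ be the centered normal density of variance $2\sigma^2$. Add the term $m=0$ to $Q$ and use Poisson summation. This dominates the block of a path by the matrix with entries $2\sum_{l\in\mathbb Z}\gamma(x_\tau-x_{\tau'}+lF)$. An interval of length $\sigma\le L/c_e$ holds $O(L^2)$ of the periodically repeated tokens of a tame path. The row sums of its matrix are therefore $O(L^2/\sigma)$.

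Apply Lemma 2 to $2PQ_0P$. Up to negligible terms, the expected increase of $\Psi$ while $\sigma\ge1$ can be held to
$$O\left(\int_1^{LF}\frac{NLF}\sigma\Big(\frac{L\min(B,L\Delta/\sigma)}{\sqrt\sigma}+\frac{L^2}\sigma\Big)\sigma\,d\sigma\right)=O(NFL^4\sqrt\Delta).$$
To realize this choice, take a fine deterministic time partition that contains the activation times. At the start of each step, choose the best $X$ from a fine finite net of the feasible set, and hold it fixed during the step. Between activations, $\lambda$ and $Q$ are uniformly continuous in $\sigma\ge1$ and in the positions modulo $F$. The discretization error can thus be made arbitrarily small.

For $\sigma<1$ take $X=I$. The drift is then $O(NF/\sigma)$, which adds $O(NF)$. The final value satisfies $E\Psi=O(NFL^4\sqrt\Delta)$, proving (a) and (b).

For (c) we use the standard martingale proof of Gaussian hypercontractivity. The martingale $W_i=E[f_i(g_{\tau_i})^{2s}\mid\text{past}]$ depends only on time and on $b_{\tau_i}$. Thus $dW_i=W_i\alpha_i\,db_{\tau_i}$, with $\alpha_i=0$ before activation. The relative drift of $\prod_iW_i^{1/(2s)}$ is
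$$\frac1{8s^2}\sum_{i,j}\alpha_i\alpha_jX_{\tau_i\tau_j}-\frac1{4s}\sum_i\alpha_i^2 .$$
Since $X\preceq2\mathcal B(X)$, the double sum is at most $2s\sum_i\alpha_i^2$. The product is a supermartingale, which proves (c). □

### B. Counting Functions

Draw $t_0$ uniformly from $[0,F)$, independently of $g$. For each path, sort the points $k+\operatorname{clip}(g_{e,k},L^2)-c_et_0$, $k\in\mathbb Z$, as
$$\cdots\le\omega_{e,0}\le0<\omega_{e,1}\le\cdots .$$
The *ideal time* of the $k$th token is $\omega_{e,k}/c_e$. Define
$$M_e(\theta)=\max\{k:\omega_{e,k}\le\theta\},\qquad\xi_e(\theta)=M_e(\theta)-\theta,\qquad\Lambda=3L^2 .$$
Then $M_e(0)=0$, the function $\xi_e$ has period $c_eF$, and $|\xi_e|\le\Lambda$. The contention between times $s$ and $t$ is measured by
$$Z(s,t)=\sum_v\Big(\sum_{e\ni v}\big[\xi_e(c_es)-\xi_e(c_et)\big]\Big)^2 .$$

A *test* is a triple $(a,\theta,\theta')$ of real vectors indexed by paths. Its *weight* is $\sum_ea_e^2\min(1,|\theta_e-\theta'_e|)$.

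***Lemma** 3:* Let $\Gamma=50L^4$.

(a) $E\sum_e\sum_{k=1}^{c_eF}(\omega_{e,k+1}-\omega_{e,k}-1)^2=O(NFL^4\Delta^{-3/2})$.

(b) $EZ(s,t)=O(NL^4\sqrt\Delta)$ for all $s,t$.

(c) For a deterministic test with $\|a\|_\infty\le1/\Gamma$,
$$\ln E\exp\sum_ea_e\big(\xi_e(\theta_e)-\xi_e(\theta'_e)\big)\le\Gamma\cdot\text{weight}+N/\Delta .$$

*Proof:* (a) Clipping is 1-Lipschitz, so it does not increase the sum in Proposition 1(a). The unsorted points wind once around a circle of length $c_eF$. The length of each step is a sum of sorted spacings, and every sorted spacing is covered by some step. Hence sorting does not increase the sum of squared steps. It also preserves their signed sum.

(b) Up to an additive constant, $\sum_{e\ni v}\xi_e(c_et)$ is a sum of unit sawtooth functions of $t+t_0$ of period $F$, one for each token at $v$. Without clipping, Parseval's identity and Proposition 1(b) bound the sum over $v$ of the variances of these functions. Each clipped token changes a function by at most 1, which is negligible in mean square. Averaging over $t_0$ gives the claim.

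(c) Condition on $t_0$. By Poisson summation, the expected number of unclipped points of a path in an interval is its length plus $O(\exp(-L^2))$. Clipping changes this by at most $2E[|g|+1;|g|>L^2]=O(\exp(-L^2/3))$.

Only indices $k$ with $k-c_et_0$ within $L^2$ of an endpoint contribute randomly to the count. The count is therefore a constant plus at most $s=5L^2$ indicators. Their means sum to at most $s\min(1,|\theta_e-\theta_e'|)+O(\exp(-L^2/3))$. An indicator $\chi$ of mean $\mu$ satisfies $\ln E\exp(z(\chi-\mu))\le z^2\mu$ for $|z|\le1$. Now apply Proposition 1(c), noting that $2s^2=\Gamma$. □

A deterministic family of tests has *complexity* at most $\mathcal H$ if it can be covered by $\exp(\mathcal H)$ sets of sup-norm diameter at most $1/F$.

***Lemma** 4:* Fix a family of complexity at most $\mathcal H$, where $\mathcal H\ge N/\Delta$. Let $\Delta^{-1/2}\le\kappa\le L^{20}$, and let $0\le\varepsilon\le L^{20}$ be a *tolerance*. With probability at least $1-2\exp(-\mathcal H)$, every test in the family with $\|a\|_\infty\le\kappa$ satisfies
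$$\Big|\sum_ea_e\big(m_e-\theta_e-\xi_e(\theta'_e)\big)\Big|\le\frac{\text{weight}}\kappa+O\big(\varepsilon\|a\|_1+\kappa L^4\mathcal H\big)\tag{3}$$
for all numbers $m_e\in[M_e((\theta_e-\varepsilon)-),\,M_e(\theta_e+\varepsilon)]$.

*Proof:* From each covering set take a representative with $\|a\|_\infty\le\kappa$, if there is one. Move its $\theta_e$ by $\operatorname{sgn}(a_e)(\varepsilon+2/F)$ and its $\theta'_e$ by $-2\operatorname{sgn}(a_e)/F$. Apply Lemma 3(c) with coefficients $a/(\kappa\Gamma)$, then Markov's inequality and a union bound. With probability at least $1-\exp(-\mathcal H)$, every moved representative satisfies
$$\sum_ea_e\big(\xi_e(\theta_e)-\xi_e(\theta'_e)\big)\le\text{weight}/\kappa+3\kappa\Gamma\mathcal H .$$
Each $M_e$ is nondecreasing. The upper bound in (3) therefore follows throughout the covering set, with an extra error of at most $2\varepsilon\|a\|_1+N\Delta L^{O(1)}/F$. The last term is at most $\kappa\mathcal H$. The lower bound is symmetric. □

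## V. From Ideal Tokens to Permutations

### A. Recursive Splitting

For integer times $0\le t\le F$ we construct real *phases* $\theta_e(t)$ and integer *counts* $n_e(t)$. Both are nondecreasing in $t$, and
$$M_e(\theta_e(t)-)\le n_e(t)\le M_e(\theta_e(t)),\qquad\sum_{e\ni v}n_e(t)=t\quad\text{for every port }v.\tag{4}$$
We start from $\theta_e(0)=n_e(0)=0$ and $\theta_e(F)=n_e(F)=c_eF$. The differences $n(t)-n(t-1)$ will then be permutation matrices that form a scheduling of $C$.

Put
$$r=L^8/\sqrt\Delta,\qquad R=4Br,\qquad\rho=L^3r .$$
Process the dyadic intervals from longest to shortest. Let $I=[s,t]$ have midpoint $x$ and half-length $w\ge1$. Call $I$ *coarse* if $R<2\Lambda$ and $w>2r\Delta$, and *fine* otherwise. Define
$$\mu_e=\frac{\theta_e(s)+\theta_e(t)}2,\qquad h_e=\min\Big(\frac{\theta_e(t)-\theta_e(s)}2,\,2\Lambda\Big).$$
Let $\ell_e=h_e$ if $I$ is coarse, and $\ell_e=\min(h_e,R)$ if $I$ is fine.

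A *potential* $\varphi$ on the ports gives path $e=(i,j)$ the *price* $p_e=\varphi_i-\varphi_j$. It determines
$$q_e=\operatorname{clip}(p_e,\ell_e),\qquad\theta_e(x)=\mu_e+\frac{h_e}{\ell_e}\,q_e,\tag{5}$$
where $0/0=1$.

***Lemma** 5:* There are a potential and integer counts $n(s)\le n(x)\le n(t)$ that satisfy (4) at $x$. With $\bar n=(n(s)+n(t))/2$, they also satisfy
$$\sum_eq_e\big(n_e(x)-\bar n_e\big)\le0.\tag{6}$$

*Proof:* The tokens with $n_e(s)<k\le n_e(t)$ have $\omega_{e,k}\in[\theta_e(s),\theta_e(t)]$. We must select $w$ of them at every port. Force the selection of those below $\mu_e-h_e$, and forbid those above $\mu_e+h_e$. Give each remaining token the cost $(\ell_e/h_e)(\omega_{e,k}-\mu_e)\in[-\ell_e,\ell_e]$.

The range allowed for $n_e(x)$ contains $\bar n_e$. If $h_e<2\Lambda$, this holds because no token is forced or forbidden. If $h_e=2\Lambda$, it follows from $|\xi_e|\le\Lambda$ and $|\bar n_e-\mu_e|\le\Lambda$. So the bipartite transportation problem is feasible, and it has an integral optimum.

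Take $\varphi$ from an optimal dual solution. A free token is selected if its cost is below $p_e$, and rejected if its cost is above $p_e$. This gives (4). If $p_e\ne q_e$, then $n_e(x)$ is at the corresponding end of its range. Hence $(p_e-q_e)(n_e(x)-\bar n_e)\ge0$ for all $e$. Finally $\sum_ep_e(n_e(x)-\bar n_e)=0$, because $n(x)$ and $\bar n$ have the same port sums. □

### B. Structure of the Phases

The *chain* of $I$ consists of $I$ and its dyadic ancestors, at most $L$ intervals in all. A *run* is the list of phases and clipped prices that (5) produces along the chain from arbitrary potentials. A run depends only on those potentials, and not on the ideal tokens. For a run, put
$$d_e(y)=\theta_e(y)-c_ey,\qquad U_e=\sum_{I'\supseteq I}|q_e(I')|,\qquad\mathcal E=\mathcal E(I)=\sum_eU_e^2 .$$

***Lemma** 6:* (a) Every run has $|d_e(y)|\le3U_e$ for $y\in\{s,x,t\}$.

(b) If $I$ is coarse and $p_e\ne q_e$, then $U_e\ge\min(2\Lambda,c_ew)$.

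(c) Let all potentials range over a fixed subspace of dimension at most $k$, where $N/\Delta\le k\le2N$. Then the runs are covered by $\exp(O(kL^2))$ sets of diameter $O(F^{-2})$.

*Proof:* (a) While $h_e=\ell_e$, each level increases the largest $|d_e|$ by at most $|q_e|$. At the first level with $h_e>\ell_e$, we have $R<h_e\le2\Lambda$ and $c_ew\le R/2$. Since $h_e\le c_ew+\max(|d_e(s)|,|d_e(t)|)$, we already have $U_e>R/2$. From then on, monotonicity of the phases limits the increase at each level to $c_ew$. These increases total at most $R$.

(b) All ancestors are coarse, so $\max(|d_e(s)|,|d_e(t)|)\le U_e-|q_e|$. Therefore $|q_e|=h_e\ge\min(2\Lambda,c_ew)-(U_e-|q_e|)$.

(c) Only $\operatorname{clip}(p_e,2\Lambda)$ matters. It is determined to within $F^{-4}$ by the inequalities $p_e\ge jF^{-4}$, $|j|\le2\Lambda F^4$. There are at most $NF^5$ such inequalities. By the standard bound for hyperplane arrangements, they have at most $\sum_{i\le k}\binom{NF^5}i=\exp(O(kL))$ truth patterns at each level. The quantities $\theta_e(x)-\mu_e$ and $q_e$ are 1-Lipschitz in $h_e$ and $F$-Lipschitz in the price. Thus the phase errors obey $\epsilon_{j+1}\le2\epsilon_j+F^{-3}$, and they are at most $F^{-2}$ after $L$ levels. □

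The full dimension $2N$ is too large for our purpose. We reduce it by tying most ports to a few anchors. Call a path *fast* if $c_e\ge1/(2\Delta)$. Fast paths carry at least half the load of each port, so each port has at least $\Delta/(2B)$ of them.

***Lemma** 7:* There is a family of at most $2N\Delta+1$ maps $f$, each sending every port to a neighbor along a fast path, with two properties. Every map has image size $O(NL/\Delta)$. For every vector $U$, some map satisfies
$$\sum_vU_{vf(v)}^2\le\frac{8B}\Delta\sum_eU_e^2 .$$

*Proof:* Give the ports independent uniform labels in $[0,1]$, and let $f(v)$ be the fast neighbor with the least label. This label exceeds $2BL/\Delta$ with probability at most $\exp(-L)$. The expected image size is thus $O(NL/\Delta)$. Condition on the image size being at most twice its mean. Each event $f(v)=v'$ then has probability at most $4B/\Delta$. By Carathéodory's theorem, a distribution on $2N\Delta+1$ of these maps has the same probabilities. Average over it. □

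Now fix $I$ and the actual run given by Lemma 5. Choose $f$ for its vector $U$. Call a port $v$ *exceptional* if $U_{vf(v)}\ge r$. Put $u_v=0$ at exceptional ports and $u_v=U_{vf(v)}$ elsewhere. For $e=(i,j)$ put $u_e=u_i+u_j$. Then
$$u_e\le2r,\qquad\sum_eu_e^2\le2\Delta\sum_vu_v^2=O(\mathcal E).\tag{7}$$

On each coarse interval of the chain, set $\tilde\varphi_v=\varphi_v$ at exceptional ports and $\tilde\varphi_v=\varphi_{f(v)}$ elsewhere. These potentials give the *anchored run*, marked by tildes, on the coarse part of the chain. In particular, $\tilde U$ is a sum over coarse intervals only.

A fast path has $\min(2\Lambda,c_ew)\ge r$ on a coarse interval. If $v$ is not exceptional, Lemma 6(b) shows that the price of $vf(v)$ is not clipped on any coarse interval of the chain. Hence $|\varphi_v-\tilde\varphi_v|\le u_v$ for every $v$. On a coarse interval, $\theta_e(x)$ is the median of $\theta_e(s)$, $\theta_e(t)$ and $\mu_e+\operatorname{clip}(p_e,2\Lambda)$. Induction along the chain gives
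$$|\theta_e-\tilde\theta_e|\le Lu_e,\qquad|q_e-\tilde q_e|\le2Lu_e.\tag{8}$$

Let $k$ be the sum of $\lceil N/\Delta\rceil$, the image size of $f$ and the number of exceptional ports, capped at $2N$. There are $O(\mathcal E/(\Delta r^2))$ exceptional ports, so
$$k=O(NL/\Delta+L^{-16}\mathcal E).\tag{9}$$
The anchored potentials lie in a subspace of dimension at most $k$, determined by $f$ and the exceptional set. For a given $k$ there are $\exp(O(kL))$ such subspaces.

### C. Bounding the Prices

Each test used below is given by one of a bounded number of fixed formulas. Each formula is $O(L)$-Lipschitz in the two runs and in the vector $\varphi-\tilde\varphi\in[-r,r]^{2N}$. Letting the potentials range freely gives a deterministic family of tests. By Lemma 6(c), its complexity is $O(NL^2)$. If the formula uses only the anchored run, then for each $k$ we get a deterministic family of complexity $O(kL^2)$.

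Apply Lemma 4 to all these families, for every $I$ and $k$. In the first case use $\kappa=L^9r$ and tolerance 0. In the second use $\kappa=L^6$ and both tolerances 0 and $\rho$. The total failure probability is $O(F\exp(-L^2))$, and from now on we assume that no failure occurs. Put
$$\Phi=L^{-3}\mathcal E+L^{23}N/\sqrt\Delta .$$
With (9), we obtain two rules for the sum in (3).

1) *General rule.* With tolerance 0, the sum is $O(\Phi)$ if $\|a\|_\infty\le L^9r$ and the weight is $O(L^6r\mathcal E)$.
2) *Anchored rule.* For a test that uses only the anchored run, with tolerance $\varepsilon\in\{0,\rho\}$, the sum is $O(\Phi+\varepsilon\|a\|_1)$ if $\|a\|_\infty\le L^6$ and $\sum_ea_e^2=O(L^3\mathcal E)$.

We write $cy$ for the vector $(c_ey)$.

***Lemma** 8:* Let $y\in\{s,x,t\}$. Let $(b,\vartheta)$ be $(U,cy\pm3U)$ or, when $I$ is coarse, $(q,\theta(y))$. If $M_e(\vartheta_e-)\le m_e\le M_e(\vartheta_e)$ for all $e$, then
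$$\Big|\sum_eb_e\big(m_e-\vartheta_e-\xi_e(c_ey)\big)\Big|=O(\Phi).$$

*Proof:* In each case $|b_e|\le U_e\le2\Lambda L$ and $|\vartheta_e-c_ey|\le3U_e$. The anchored versions $\tilde b,\tilde\vartheta$ are within $\rho$ of $b,\vartheta$ in sup norm. This follows from (8), which also gives $|U_e-\tilde U_e|\le4L^2r+LR\le\rho/3$.

Put $\hat b=\tilde b-\operatorname{clip}(\tilde b,L^3\rho)$. Then $\hat b_e$ lies between 0 and $b_e$, and $|b_e-\hat b_e|\le2L^6r$. The test $(b-\hat b,\vartheta,cy)$ has weight at most $6L^6r\mathcal E$, so the general rule applies to it.

Apply the anchored rule to $(\hat b,\tilde\vartheta,cy)$ with tolerance $\rho$. If $\hat b_e\ne0$, then $|b_e|\ge L^3\rho/2$. Hence $\rho\|\hat b\|_1\le2L^{-3}\mathcal E$. This bounds both the tolerance term and the cost of replacing $\tilde\vartheta$ by $\vartheta$. □

***Lemma** 9:* With $Z_I=Z(s,x)+Z(t,x)$, we have $\sum_eq_e^2=O(\Phi+L^3Z_I/\Delta)$.

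*Proof:* Put $\zeta_e=n_e-\theta_e$. Since $h_e/\ell_e\ge1$, equations (5) and (6) give
$$\sum_eq_e^2\le\frac12\sum_{y\in\{s,t\}}\sum_eq_e\big(\zeta_e(y)-\zeta_e(x)\big).\tag{10}$$

Suppose $I$ is fine. Then $|q_e|\le\min(R,U_e)$ and $\min(1,c_ew)\le R$. For $y\in\{s,x,t\}$, the test $(q,\theta(y),cx)$ has weight at most $\sum_eq_e^2(R+3U_e)\le4R\mathcal E$. The general rule, with $m_e=n_e(y)$, bounds (10) by $O(\Phi)$.

Suppose $I$ is coarse. By Lemma 8, we may replace $\zeta_e(y)$ by $\xi_e(c_ey)$ at all three times, at cost $O(\Phi)$. It remains to bound $\sum_eq_e\eta_e$, where $\eta_e=\xi_e(c_ey)-\xi_e(c_ex)$ and $y\in\{s,t\}$. Define $a$ by
$$q=\tilde q+(p-\tilde p)+a .$$

For the first part, $|\tilde q_e|\le2\Lambda$, and $\sum_e\tilde q_e^2=O(L^2\mathcal E)$ by (7) and (8). The anchored rule for $(\tilde q,cy,cx)$, with tolerance 0, gives $O(\Phi)$.

The second part is a difference of potentials, so it sees only the contention at the ports:
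$$\Big|\sum_e(p_e-\tilde p_e)\eta_e\Big|\le\sum_vu_v\Big|\sum_{e\ni v}\eta_e\Big|\le L^{-3}\Delta\sum_vu_v^2+\frac{L^3Z(y,x)}\Delta .$$
By (7), the first term on the right is $O(\Phi)$.

For the third part, $|a_e|\le3Lu_e\le6Lr$. Also $a_e=0$ unless the price is clipped in one of the two runs. In that case Lemma 6(b) gives
$$\min(1,c_ew)\le\max(U_e,\tilde U_e)\le U_e+2L^2u_e .$$
The test $(a,cy,cx)$ therefore has weight $O(L^4r\mathcal E)$, and the general rule applies. □

### D. Proof of Theorem 3

The quantity $\mathcal E$ is nondecreasing down a chain. Cauchy-Schwarz and Lemma 9 give
$$\mathcal E(I)\le L\sum_{I'\supseteq I}\sum_eq_e(I')^2\le O(L^{-1})\,\mathcal E(I)+O\Big(\frac{L^{25}N}{\sqrt\Delta}+\frac{L^4}\Delta\sum_{I'\supseteq I}Z_{I'}\Big).$$
Since $L$ is large, the first term on the right can be absorbed. Use Lemma 3(a), Lemma 3(b) and Markov's inequality. There is an outcome for which no application of Lemma 4 fails, the sum in Lemma 3(a) is $O(NFL^4\Delta^{-3/2})$, and
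$$\sum_{I\text{ of length }2}\mathcal E(I)=O(NFL^{25}/\sqrt\Delta).\tag{11}$$

For each integer $y\in[0,F]$, choose a dyadic interval of length 2 that contains it, and let $U^y$ be its vector $U$. Let $T_{e,k}$ be the slot in which the $k$th token of $e$ is served, so that $n_e(T_{e,k}-1)<k\le n_e(T_{e,k})$.

Suppose an integer $y$ lies strictly between $T_{e,k}$ and the ideal time $\omega_{e,k}/c_e$. By (4), $\omega_{e,k}$ then lies between $c_ey$ and $\theta_e(y)$. Thus $|\omega_{e,k}-c_ey|\le3U_e^y$. Summing over these integers gives
$$(c_eT_{e,k}-\omega_{e,k})^2=O\Big(c_e^2+c_e\sum_y|\omega_{e,k}-c_ey|\Big).$$
Now sum over all tokens and exchange the order of summation:
$$\sum_{e,k}(c_eT_{e,k}-\omega_{e,k})^2=O\Big(\frac{NF}{\Delta^2}+\frac1\Delta\sum_{y=0}^F\sum_eU^y_e\big[M_e(c_ey+3U_e^y)-M_e((c_ey-3U_e^y)-)\big]\Big).$$
By Lemma 8, the inner sum is at most $6\mathcal E+O(\Phi)$ for the interval chosen at $y$. By (11), the total is $O(NFL^{25}\Delta^{-3/2})$. Together with the bound on the ideal spacings, this gives
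$$\sum_ec_e\delta_e=\frac1F\sum_{e,k}\big(c_e(T_{e,k+1}-T_{e,k})-1\big)^2=O(NL^{25}\Delta^{-3/2}).\qquad\square$$

## VI. Conclusion

For $(\Delta,B)$-bandlimited matrices with fixed $B\ge3/2$, the worst-case excess of smoothness over entropy is $\Delta^{-3/2+o(1)}$ per input, uniformly in the switch size. The lower bound uses only one port at a time. Coupling all $2N$ ports through permutations therefore raises the worst case by at most a polylogarithmic factor.

The exponent 25 has not been optimized, and we do not know whether any logarithm is needed. We have not proved the upper bound when the entries are at most $B/\Delta$ but the number of nonzero entries per row is unrestricted. Theorem 2 also bounds only the total gap. It says nothing about the number of distinct permutations, which is the subject of a separate conjecture in [1].

## APPENDIX I
## PROOF OF THE COVARIANCE LEMMA

We prove Lemma 2. The eigenvalue estimate below is an elementary discrete relative of the reverse Lieb-Thirring inequality [10]. It uses the standard localization by a quadratic partition of unity.

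By scaling, assume $\lambda=1$. The matrix $X=I$ is strictly feasible. By semidefinite duality, it suffices to prove $\sum_\tau y_\tau\le42d(\sqrt q+q)$ whenever $Z\succeq0$ and
$$A+2\mathcal B(Z)\preceq Q+Z,\qquad\text{where }A=\operatorname{diag}(y)-J .$$
The matrix $A$ is block diagonal. Taking block-diagonal parts gives $A\preceq qI$.

Let $W$ be the positive eigenspace of $A$, and let $n$ be its dimension. The block-diagonal form $G=A+2\mathcal B(Z)$ is positive definite on $W$. Choose a $G$-orthonormal basis of $W$ in which every vector lies in one block. In this basis, $Z$ has diagonal entries at most $1/2$. On the other hand, $Z\succeq G$ on $W\cap\ker Q$, so its trace in this basis is at least $n-d$. Hence $n\le2d$.

Consider a block on which $A$ has $k$ positive eigenvalues. If $k=0$, the constant vector shows that $\sum y_\tau\le0$ on the block.

If $k\ge1$, put one index into a set $S$, and scan around the cycle from it. As soon as the current arc supports a vector on which $A$ is positive, put its last index and the next index into $S$, and start a new arc. The completed arcs are pairwise nonadjacent, so there are at most $k$ of them. Thus $|S|\le3k$, and $A\le0$ on all vectors of the block that vanish on $S$.

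Put $\ell=\lceil q^{-1/2}\rceil$ and $\alpha_\tau=\frac\pi2\min(1,\operatorname{dist}(\tau,S)/\ell)$. On this block,
$$\begin{aligned}\sum_\tau y_\tau&=A(\sin\alpha)+A(\cos\alpha)+J(\sin\alpha)+J(\cos\alpha)\\&\le2\ell|S|q+2\ell|S|\Big(\frac\pi{2\ell}\Big)^2\le21k(\sqrt q+q).\end{aligned}$$
Summing over the blocks completes the proof. □

## APPENDIX II
## ARBITRARY RATIONAL RATES

We deduce Theorem 2. Choose the least $L$ allowed in Theorem 3 with $B+1$ in place of $B$. Then $L=O(\log\Delta)$. Put $F=2^L$.

By integrality of the transportation polytope, the rational matrix $C$ is the average of a finite list of $n$ doubly stochastic matrices $C'$ with $Fc'_e\in\{\lfloor Fc_e\rfloor,\lceil Fc_e\rceil\}$. Each $C'$ is $(\Delta,B+1)$-bandlimited. Schedule each by Theorem 3, and concatenate the $n$ frames in uniformly random cyclic order. The result is a scheduling of $C$.

A path with $c_e\ge F^{-1/2}$ occurs in every frame. For such a path, $(c_ey-1)^2=O((c'_ey-1)^2+1/F)$. An inter-token time that crosses a junction is at most the sum of the wrap-around inter-token times of the two frames. These paths therefore contribute $O(NL^{25}\Delta^{-3/2}+N\Delta/F)$ to (1).

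The remaining paths have total rate at most $N\Delta F^{-1/2}\le N\Delta^{-4}$. Such a path occurs in $j=n\min(1,Fc_e)$ frames. The cyclic spacings of a uniformly random $j$-subset of $n$ positions have second moment
$$\frac{n(2n-j+1)}{j(j+1)}\le\frac{2n^2}{j^2}.$$
It follows that $E\sum y^2=O(F^2n^2/j)$, and
$$E(1+\delta_e)=\frac{c_e}{nF}\,E\sum y^2=O(F).$$
By Jensen's inequality, these paths contribute $O(NL\Delta^{-4})$ to (1) in expectation. Some cyclic order thus attains the bound of Theorem 2. □
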